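# How many measurements per curve identify the proportions of curve shapes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vocalization studies report the percentages of upward, downward, chevron and other contours among many short, noisy curves. We ask how many measurements per curve are needed to learn such percentages. Suppose that independent curves have no flat stretches and at most $K\ge2$ turning points, and that each is measured at $n$ random times, with i.i.d. errors whose characteristic function has no zeros. We show that the shape proportions are identified if and only if $n\ge\lfloor 3K/2\rfloor+1$. Below this threshold, no shape has an identified proportion, even among polynomial curves, and we find all linear combinations of the proportions that remain identified. For sign changes of the $r$th derivative, the threshold is $K+r(\lfloor K/2\rfloor+1)$. When the design and error laws are known and the curves have finite mean roughness, a penalized estimator is consistent from the threshold onward.

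*Keywords:* Curve classification; Identifiability; Random functions; Shape identification; Sparse functional data

## 1. Introduction

The ultrasonic syllables of mice are sorted by the shapes of their frequency contours. Gao et al. (2020) fitted a penalized spline to each smooth contour and used the signs of its derivative to label it upward, downward, chevron, reverse chevron, wave or complex. They then compared the percentages of these labels between mice with and without the Mecp2 gene. Their theory concerns one curve whose number of measurements $n$ grows. Their data, however, consist of 6273 short syllables. The average length in the six classes ranges from 17 to 90 measurements, and it is smaller in the mutant group. When $n$ is fixed, labelling errors do not average out. But the percentages describe a population, so they might be learned without labelling any curve. We ask how many measurements per curve this takes.

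Inference on the shape of one densely measured curve is well developed (Davies and Kovac, 2001; Dümbgen and Spokoiny, 2001). For sparsely measured curves, one point per curve suffices for the mean and two for the covariance (Yao et al., 2005; Hall et al., 2006; Cai and Yuan, 2011). These determine the shape proportions of Gaussian curves, but not of general ones. Vandermeulen and Scott (2019) found the exact number of repeated measurements needed for finite mixtures, in terms of the number of components. A shape class, in contrast, contains an infinite-dimensional family of curves. The closest earlier tool is Rice's method, which expresses the factorial moments of a number of crossings through local information at several times (Azaïs and Wschebor, 2009). A discrete version gives a sufficient number of measurements for our problem, but no necessary condition.

We obtain the exact answer for curves with no flat stretches and at most $K\ge2$ turning points, under the sampling conditions in Section 3. First, $\lfloor3K/2\rfloor+1$ measurements suffice, even when the error law is unknown. This is one fewer than the moment argument gives, and the saving comes from comparing the heights of peaks. Second, this number is necessary, although $K+2$ points are enough to display any of the shapes. Third, for every smaller $n$ we determine which combinations of the proportions are identified. Fourth, we give a consistent estimator for known design and error laws and curves of finite mean roughness. Finally, the proportion of upward curves is determined to a fixed accuracy by a number of measurements of order $\sqrt K$. The results extend to inflection points and to derivatives of any order.

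Section 2 introduces the model, the counting formulas and the estimator. Section 3 states the theorems, Section 4 applies them to the vocalization classes, and Section 5 discusses their limits. Proofs are in Appendix A.

## 2. Shape proportions from sparsely measured curves

### 2.1. The model

We observe $(X_{il},Y_{il})$, where

$$Y_{il}=F_i(X_{il})+\varepsilon_{il},\qquad l=1,\dots,n,\quad i=1,\dots,m. \tag{1}$$

The curves $F_i$ are i.i.d. with an unknown law $P$. The curves, times and errors are mutually independent.

Fix integers $r\ge1$ and $K\ge2$. Let $\mathcal F_K$ consist of the $f\in C^{r-1}[0,1]$ for which $[0,1]$ splits into $T(f)+1\le K+1$ intervals on which $f^{(r-1)}$ is strictly monotone, in alternating directions. The *shape* $w(f)$ is the resulting alternating word in $+$ and $-$. There are $2K+2$ shapes. The number $T$ counts turning points when $r=1$ and inflection points when $r=2$.

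A *shape functional* is a real function $\Phi$ of the shape. We call it *identified* if the distribution of $(X_{1l},Y_{1l})_{l\le n}$ determines $E_P\Phi\{w(F)\}$. The indicator $1_w$ corresponds to the proportion of the shape $w$.

Let $\alpha$ and $\beta$ be the indicators that the word begins and ends with $-$, respectively, and put $M=(T-\alpha-\beta)/2$. The one-letter word $-$ has $M=-1$. For every other word, $M$ is the number of interior minus signs. The coordinates $(\alpha,\beta,M)$ map these other words bijectively onto

$$\mathcal I_K=\{(a,b,k):a,b\in\{0,1\},\ k\in\{0,1,\dots\},\ a+b+2k\le K\}.$$

With the conventions $0^0=1$ and $\binom{-1}{k}=(-1)^k$, define

$$\Phi_{abk}=\alpha^a\beta^b\binom Mk,\qquad c(a,b,k)=(r+1)(a+b)+(r+2)k.$$

Write $j=\lfloor K/2\rfloor$. Since $c(a,b,k)=(a+b+2k)+r(a+b+k)$, the maximum of $c$ over $\mathcal I_K$ is

$$n^*=K+r(j+1). \tag{2}$$

It is attained at $(0,1,j)$ for odd $K$ and at $(1,1,j-1)$ for even $K$.

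### 2.2. Counting formulas

The idea is to write a shape functional as a sum of terms that each involve few values of the curve. Different terms can then be learned from different curves.

Let $h=1/N$ and $\Delta_hf(x)=f(x+h)-f(x)$. Put $y_i=\Delta_h^{r-1}f(ih)$ for $0\le i\le N-r+1$. Say that $i$ is *higher* than $l$, written $i\succ l$, if $y_i>y_l$, or if $y_i=y_l$ and $i>l$. This is a total order. Define

$$s_i=1\{i+1\succ i\},\qquad \kappa_i=s_{i-1}-s_i,\qquad \pi_i=s_{i-1}(1-s_i).$$

A *turning index* is a *peak* ($\kappa_i=1$) or a *valley* ($\kappa_i=-1$), and $\pi_i$ indicates a peak. The grid versions of $\alpha,\beta,M$ are

$$\alpha_N=1-s_0,\qquad \beta_N=1-s_{N-r},\qquad M_N=\sum_i\pi_i-\beta_N. \tag{3}$$

Their terms involve at most $r+1$, $r+1$ and $r+2$ values of $f$, respectively. This explains the cost $c(a,b,k)$, and it is a discrete form of Rice's method.

The functionals $\Phi_{abk}$ with $(a,b,k)\in\mathcal I_K$ span only $2K+1$ of the $2K+2$ dimensions. One further moment would supply the last dimension at cost $n^*+1$. We use heights instead. For a set $A$ of indices, put $\pi_A=\prod_{p\in A}\pi_p$, and read $i\succ A$ and $l>A$ elementwise. Define

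$$G_N=\begin{cases}\displaystyle\sum_{|A|=j}\ \sum_i\pi_A\,\kappa_i\,1\{i\succ A\},&K=2j+1,\\[3mm] \displaystyle-\sum_{|A|=j-1}\ \sum_{i,l}\pi_A\,\kappa_i\kappa_l\,1\{i\succ A\cup\{l\},\ l>A\cup\{i\}\},&K=2j.\end{cases} \tag{4}$$

On a fine grid, $G_N$ turns out to be the indicator of the word $w^*$ that begins with $+$ and has $K$ changes. The saving arises because each of the two terms of $\kappa_i$ uses one value of $f$ fewer than $\pi_i$ does.

### 2.3. A penalized estimator

For estimation, suppose that the laws of the times and errors are known. Let $\psi_Q$ be the characteristic function of $(X_{1l},Y_{1l})_{l\le n}$ when the curve has law $Q$, and let $\hat\psi$ be the empirical characteristic function from the $m$ curves. Let $\|\cdot\|$ be the $L^2$ norm under the standard normal measure on $\mathbb R^{2n}$. Measure roughness by

$$R(f)=\|f\|_{C^{r-1}}+\operatorname{Lip}(f^{(r-1)}).$$

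Let $\hat Q$ minimize, to within $1/m$ and over all laws on $\mathcal F_K$,

$$\|\hat\psi-\psi_Q\|+\lambda_mJ(Q),\qquad J(Q)=E_Q\{T(F)+R(F)\}. \tag{5}$$

A measurable choice exists because $(\psi_Q,J(Q))$ ranges over a separable space. The first term is a minimum distance criterion of the kind used by Beran and Millar (1994). The penalty on $T$ removes small oscillations, which would change the shape while barely changing the fit.

## 3. Identification and asymptotic properties

The following conditions are used throughout. Except in Theorem 2, the laws in C1 and C2 are unknown.

- **C1.** The errors are i.i.d., and their characteristic function $\varphi$ has no real zeros.
- **C2.** The times are i.i.d. with a density that is positive on $[0,1]$.
- **C3.** $P(\mathcal F_K)=1$, where $r\ge1$ and $K\ge2$ are given.

Condition C1 allows normal errors of any variance. Condition C3 places no distributional assumption on the curves within $\mathcal F_K$.

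**Theorem 1.** *Assume C1–C3, and let $n^*=K+r(\lfloor K/2\rfloor+1)$.*

*(I) If $n\ge n^*$, every shape functional is identified.*

*(II) If $n<n^*$, none of the $2K+2$ indicators $1_w$ is identified. A shape functional is then identified if and only if it is a linear combination of the $\Phi_{abk}$ with $(a,b,k)\in\mathcal I_K$ and $c(a,b,k)\le n$.*

*(III) If $\Phi$ is not identified, there are two laws on $\mathcal F_K$ that give different values of $E\Phi$ but the same distribution of $(F(x_1),\dots,F(x_n))$ for all $x_1,\dots,x_n$. Both are carried by a bounded subset of a finite-dimensional space of polynomials.*

By part (III), the threshold cannot be lowered by removing the noise, by choosing another design independently of the curves, or by assuming that the curves are analytic.

**Theorem 2.** *Assume C1–C3, with known laws in C1 and C2, and assume $E_PR(F)<\infty$. Fix $n$, and let $m\to\infty$ with $\lambda_m\to0$ and $m^{1/2}\lambda_m\to\infty$. Then $E_{\hat Q}\Phi\to E_P\Phi$ in probability for every identified $\Phi$. In particular, all shape proportions are estimated consistently when $n\ge n^*$.*

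The laws in Theorem 1(III) have bounded roughness, so $n^*$ is also the exact threshold for consistent estimation under these assumptions.

Below the threshold, a proportion may still be confined to a short interval. Let $W_n$ be the supremum of $|E_P1_+-E_Q1_+|$ over pairs of models that satisfy C1–C3 and give the same distribution of the data.

**Theorem 3.** *For $2^{-\lfloor K/2\rfloor}\le\delta\le1/3$, the least $n$ with $W_n\le2\delta$ lies between two positive multiples of $\sqrt{K\log(1/\delta)}$. The multiples depend only on $r$.*

This result transfers known bounds on approximate inclusion–exclusion and polynomial approximation (Linial and Nisan, 1990; Buhrman et al., 1999) to random curves.

## 4. Application to the vocalization classes

Take $r=1$. The upward, downward, chevron and reverse chevron classes are the words $+$, $-$, $+-$ and $-+$. Waves have $T=2$, and complex contours have $T\ge3$. Since the first four classes are single words, $n^*$ is the exact threshold for the six-class table as well. Table 1 lists some values.

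**Table 1.** Necessary and sufficient numbers of measurements per curve.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Turning points ($r=1$) | 4 | 5 | 7 | 8 | 10 | 11 |
| Inflection points ($r=2$) | 6 | 7 | 10 | 11 | 14 | 15 |

Suppose that there are no complex contours, so that $K=2$, and write $p_w=E_P1_w$. Two measurements identify $E\alpha$ and $E\beta$, and hence the difference between the chevron and reverse chevron proportions. A third adds $EM$, and hence the mean number of turning points. A fourth adds $E\alpha\beta$ and, through (4), $p_{+-+}$. Then

$$p_{+-}=E\beta-E\alpha\beta,\quad p_{-+}=E\alpha-E\alpha\beta,\quad p_-=p_{+-+}-EM,\quad p_{-+-}=E\alpha\beta-p_-,$$

and $p_+$ is the remainder.

A bound on the complex class is essential. If $K\ge2n+6$, no nonconstant function of the six classes is identified. Indeed, by Theorem 1(II), an identified functional is a polynomial in $M$ of degree at most $n$ for each $(\alpha,\beta)$. If it is constant on the complex class, it takes that constant value at $M=2,\dots,n+2$, and therefore everywhere.

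Finally, with normal errors of positive variance, no fixed rule that labels each curve from its own $n$ measurements gives consistent proportions for all $P$. When $P$ is a point mass at $f$, such a rule would have to return $w(f)$ almost surely. This is impossible because the data distributions for different $f$ are mutually absolutely continuous.

## 5. Conclusion and discussion

Under C1–C3, the proportions of shapes can be recovered even when noise hides the shape of every individual curve. About three measurements are needed for every two turning points allowed.

The theorems concern independent curves measured at random times. They do not cover a common fixed grid, dependence among the syllables of one animal, or flat stretches. We have not obtained a convergence rate or an efficient algorithm for (5), and we have not reanalysed the mouse data. The threshold for the joint law of turning and inflection patterns remains open.

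## Appendix A. Proof of Theorems 1–3

### A.1. Notations

An *$n$-point formula* for $\Phi$ is a sequence of functions $\Phi_N$ on $\mathcal F_K$ with two properties:

- The sequence is uniformly bounded, and $\Phi_N(f)\to\Phi\{w(f)\}$ for each $f$.
- Each $\Phi_N$ is a finite sum of bounded measurable terms. Each term depends on the values of $f$ at no more than $n$ fixed points, and is unchanged when a constant is added to $f$.

Linear combinations of $n$-point formulas are $n$-point formulas. The product of an $n_1$-point and an $n_2$-point formula is an $(n_1+n_2)$-point formula.

For $(a,b,k)\in\mathcal I_K$, define the mixed difference

$$D_{abk}\Phi=\sum_{a'=0}^a\sum_{b'=0}^b\sum_{k'=0}^k(-1)^{a+b+k-a'-b'-k'}\binom{k}{k'}\Phi(a',b',k').$$

The set $\mathcal I_K$ is closed under decreasing coordinates. Newton's interpolation formula therefore gives

$$\Phi=\sum_{(a,b,k)\in\mathcal I_K}(D_{abk}\Phi)\,\Phi_{abk}+C_\Phi1_- \tag{A.1}$$

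for some constant $C_\Phi$. The *mirror* of a word is obtained by exchanging $+$ and $-$.

### A.2. Some useful lemmas

Lemmas 1–3 give sufficiency, and Lemma 4 gives necessity. They are proved in Section A.6.

**Lemma 1.** *Under C1–C2, for any continuous random curve, the distribution of the data determines that of $(F(x_l)-F(x_1))_{l\le n}$ for every $x\in[0,1]^n$. Hence, under C3, a functional with an $n$-point formula is identified.*

**Lemma 2.** *For $f\in\mathcal F_K$, the sequence $(s_i)$ has at most $(r+1)K$ changes. For all large $N$, its runs spell $w(f)$, with $1$ read as $+$ and $0$ as $-$.*

**Lemma 3.** *The functionals $\alpha$ and $\beta$ have $(r+1)$-point formulas, $M$ has an $(r+2)$-point formula, and $1_{w^*}$ has an $n^*$-point formula.*

**Lemma 4.** *Suppose that $(a,b,k)\in\mathcal I_K$, $c(a,b,k)>n$ and $D_{abk}\Phi\ne0$. Then there are two laws with the properties in Theorem 1(III).*

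### A.3. Proof of Theorem 1

**(I)** By Lemmas 1 and 3, $\Phi_{abk}$ is identified whenever $c(a,b,k)\le n$. If $n\ge n^*$, this covers all of $\mathcal I_K$, and $1_{w^*}$ is identified too. Among the words with at most $K$ changes,

$$\Phi_{0,K-2j,j}=1_{w^*}+(-1)^j1_-.$$

Thus $1_-$ is identified, and (A.1) completes the proof.

**(II) and (III)** Let $n<n^*$. Let $\mathcal V$ be the set of functionals for which no pair of laws as in (III) exists. This is a linear space that contains all identified functionals. It is invariant under mirroring, as one sees by replacing $F$ with $-F$. By Lemma 4,

$$D_{abk}\Phi=0\quad\text{whenever }\Phi\in\mathcal V,\ (a,b,k)\in\mathcal I_K\text{ and }c(a,b,k)>n. \tag{A.2}$$

If the word $w$ has coordinates $(a_0,b_0,k_0)\in\mathcal I_K$ and $(a_0,b_0,k_0)\le(a,b,k)$ coordinatewise, then $D_{abk}1_w=\pm\binom{k}{k_0}\ne0$.

For odd $K$, every word beginning with $+$ lies below $(0,1,j)$. For even $K$, every such word lies below $(1,1,j-1)$, except for $(0,0,j)$, whose mirror is $(1,1,j-1)$. In each case the upper index has cost $n^*>n$. By (A.2) and mirroring, no $1_w$ belongs to $\mathcal V$.

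Now let $\Phi\in\mathcal V$. By (A.2), the sum in (A.1) contains only terms of cost at most $n$, and these belong to $\mathcal V$. Hence $C_\Phi1_-\in\mathcal V$, which forces $C_\Phi=0$. So $\mathcal V$ is contained in the span stated in (II). Every member of that span is identified, so the span, the set of identified functionals and $\mathcal V$ coincide. ∎

### A.4. Proof of Theorem 2

For $n\le r$ only constants are identified, so assume $n\ge r+1$. Put $\xi_m=\|\hat\psi-\psi_P\|$. Since $E\xi_m^2\le1/m$, every subsequence has a further subsequence along which $\xi_m/\lambda_m\to0$ almost surely. It suffices to prove convergence along such a subsequence, at a fixed outcome where this holds.

For any law $Q$ on $\mathcal F_K$ with $\psi_Q=\psi_P$, the definition of $\hat Q$ gives

$$\|\psi_{\hat Q}-\psi_P\|+\lambda_mJ(\hat Q)\le2\xi_m+m^{-1}+\lambda_mJ(Q). \tag{A.3}$$

Taking $Q=P$ shows that $\|\psi_{\hat Q}-\psi_P\|\to0$ and that $J(\hat Q)$ is bounded. The sublevel sets of $R$ are compact in $C^{r-1}[0,1]$, so the laws $\hat Q$ are tight. Let $Q$ be a weak limit along any further subsequence. Then $\psi_Q=\psi_P$.

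*The limit is carried by $\mathcal F_K$.* Write $u=f^{(r-1)}$. Consider the set of $f$ for which no $K+3$ ordered points give increments of $u$ with strictly alternating signs. This set is closed and contains $\mathcal F_K$, so it has $Q$-probability one.

Let $L_h(f)$ be the Lebesgue measure of $\{x\in[0,1-rh]:\Delta_h^rf(x)=0\}$. On $\mathcal F_K$ we have $L_h\le rKh$, because $\Delta_h^rf(x)\neq0$ when $u$ is strictly monotone on $[x,x+rh]$. Lemma 1 gives $E_QL_h=E_PL_h$. By Fatou's lemma, $\liminf_N L_{1/N}=0$ almost surely under $Q$. Hence $u$ is almost surely constant on no interval.

A continuous function with these two properties has finitely many local extrema, since otherwise it would have arbitrarily long alternations. It is strictly monotone between consecutive extrema, and it has at most $K+1$ monotone pieces. Thus $Q(\mathcal F_K)=1$.

*The shapes converge.* We may now use this $Q$ in (A.3), which gives $\limsup J(\hat Q)\le J(Q)$. Both $T$ and $R$ are nonnegative and lower semicontinuous on $\mathcal F_K$. It follows that $J(Q)<\infty$ and $E_{\hat Q}T\to E_QT$.

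By Skorokhod's representation, take $\tilde F_m\sim\hat Q$ and $\tilde F\sim Q$ with $\tilde F_m\to\tilde F$ almost surely in $C^{r-1}$. Strict alternations persist under small perturbations, so $w(\tilde F)$ is eventually a subword of $w(\tilde F_m)$. The lengths of the words are bounded and their means converge. The two words are therefore equal with probability tending to one. Hence $E_{\hat Q}\Phi\to E_Q\Phi$, which equals $E_P\Phi$ because $\Phi$ is identified. ∎

### A.5. Proof of Theorem 3

Let $d$ be the least degree of a real polynomial $p$ with $|p(k)-1\{k=0\}|\le\delta$ for $k=0,\dots,j$. This is the $\delta$-approximate degree of the OR function on $j$ bits. For $2^{-j}\le\delta\le1/3$, it lies between two absolute positive multiples of $\sqrt{j\log(1/\delta)}$ (Buhrman et al., 1999; de Wolf, 2008).

The functional $(1-\alpha)(1-\beta)p(M)$ is uniformly within $\delta$ of $1_+$. By Lemmas 1 and 3, it is identified when $n\ge2(r+1)+(r+2)d$. For such $n$ we have $W_n\le2\delta$.

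If $n<d$, linear programming duality gives two laws on $\{0,\dots,j\}$ whose first $n$ moments agree and whose masses at zero differ by more than $2\delta$. Use the family $f_\Theta$ from Step 1 of the proof of Lemma 4, with $j$ interior sites and no end sites. Draw $M$ from either law and choose $M$ sites uniformly at random. For a small $t>0$, set $\Theta^z_{0r}=-t$ at the chosen sites and $\Theta^z_{0r}=t$ at the others, with all remaining entries zero.

The resulting curve has shape $+$ exactly when $M=0$. Each of its values depends on the choice at no more than one site. The joint law of the choices at any $n$ sites depends only on the first $n$ moments of $M$. The two data distributions therefore agree, and $W_n>2\delta$. ∎

### A.6. Proof of Lemmas 1–4

**Proof of Lemma 1.** For almost every $x$,

$$E\bigl(e^{\mathrm i\sum_lt_lY_{1l}}\mid X_{1l}=x_l,\ l\le n\bigr)=\prod_l\varphi(t_l)\cdot Ee^{\mathrm i\sum_lt_lF(x_l)}.$$

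The right side is continuous in $x$, so by C2 the data distribution determines it on all of $[0,1]^n$. If $\sum_lt_l=0$, its value at $x_1=\dots=x_n$ is $\prod_l\varphi(t_l)\ne0$. Dividing by this value gives the characteristic function of the differences. The second assertion follows by dominated convergence. ∎

**Proof of Lemma 2.** Put $u=f^{(r-1)}$ and $d_i=\Delta_h^rf(ih)$, so that $s_i=1\{d_i\ge0\}$. Let $B$ be the $r$-fold convolution of the indicator of $[0,1]$. This B-spline is log-concave and positive on $(0,r)$. With $B_i(x)=B(x/h-i)$,

$$d_i=h^{r-1}\int B_i\,du.$$

Thus $s_i\ne s_{i+1}$ is possible only if $(ih,(i+r+1)h)$ contains a turning point of $u$. Each turning point lies in at most $r+1$ of these intervals, which proves the first assertion.

Now take $N$ so large that each monotone piece is longer than $(2r+2)h$. Suppose that $u$ has a local maximum at $z\in(ih,(i+r+1)h)$. We claim that $d_i\le0$ implies $d_{i+1}<0$.

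If $z\le(i+1)h$, then $d_{i+1}<0$. If $z\ge(i+r)h$, then $d_i>0$. In the remaining case, put $\rho=B_{i+1}(z)/B_i(z)>0$. By log-concavity, $B_{i+1}-\rho B_i$ is nonpositive to the left of $z$ and nonnegative to the right. It is strictly negative on $(ih,(i+1)h)$. Integration against $du$ gives $d_{i+1}<\rho d_i$, which proves the claim.

Therefore $(s_i)$ passes from $1$ to $0$ exactly once near each maximum. Applying the claim to $-f$ shows that it passes from $0$ to $1$ exactly once near each minimum. There are no other changes, and $s_0$ agrees with the first piece. ∎

**Proof of Lemma 3.** The indicator $s_i$ uses the grid points $i,\dots,i+r$, and $\pi_i$ uses $i-1,\dots,i+r$. Also, $M$ equals the number of occurrences of $+-$ in the word, less $\beta$. Lemma 2 and (3) give the assertions about $\alpha$, $\beta$ and $M$.

Next, expand each factor $\kappa_i=s_{i-1}-s_i$ in (4). The height $y_i$ uses the grid points $i,\dots,i+r-1$. These are already used by each of $s_{i-1}$, $s_i$ and $\pi_i$, so height comparisons need no further points. Each term of $G_N$ thus uses at most $(r+2)j+r+1$ points for odd $K$, and at most $(r+2)(j-1)+2(r+1)$ points for even $K$. In each case the number equals $n^*$.

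Before expansion, only turning indices contribute to (4). By Lemma 2, $G_N$ is therefore uniformly bounded. It remains to evaluate $G_N$ for large $N$. There are then at most $K$ turning indices. Peaks and valleys alternate, and each peak is higher than its neighbouring valleys. Consider a nonzero term of (4).

*Case $K=2j+1$.* There are at most $j+1$ peaks, and $A$ contains $j\ge1$ of them. Suppose that $i$ is a valley. Its neighbouring peaks are higher than $i$, so they lie outside $A$. Hence it has exactly one neighbour, and there are $j+1$ peaks. This requires at least $2j+2$ turning indices, a contradiction.

So $i$ is the highest of $j+1$ peaks, $A$ consists of the others, and the word is $w^*$. Conversely, $w^*$ has exactly one such term, and it equals $1$.

*Case $K=2j$.* There are at most $j$ peaks, and $A$ contains $j-1$ of them. Suppose that $i$ is a valley. Since $l>i$, the next turning index $p$ exists. It is a peak higher than $i$, so $p\notin A\cup\{l\}$, and $A\cup\{p\}$ contains all the peaks. A left neighbour of $i$ would be in $A$ and higher than $i$, so there is none. Moreover, $l$ comes after all the peaks. The turning indices thus begin and end with valleys, and there are $2j+1$ of them, a contradiction.

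So $i$ is the highest of $j$ peaks, $A$ consists of the others, and $l$ is a valley after them all. The word is then $w^*$. Conversely, $w^*$ has exactly one such term, and it contributes $-\kappa_i\kappa_l=1$. ∎

**Proof of Lemma 4.** We apply a differential operator to a bump function so that its Fourier transform vanishes in all observable directions. This device comes from counterexamples to Cramér–Wold type statements (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). The work here is to show that the resulting signed measure changes the distribution of shapes.

*Step 1: a family of curves.* Choose $k$ distinct interior *sites* $z\in(0,1)$. Add the end site $0$ if $a=1$, and the end site $1$ if $b=1$. For a small $\tau<1/2$, put $I_z=[z-\tau,z+\tau]\cap[0,1]$. Choose a smooth $f_0$ such that $f_0^{(r)}$ is positive away from the sites and, on $I_z$,

$$f_0^{(r)}(z+t)=\begin{cases}t^2/2+t^3/3,&z\text{ an interior site},\\ |t|,&z\text{ an end site}.\end{cases}$$

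Take smooth functions $\chi_z$ with disjoint supports and with $\chi_z=1$ on $I_z$. Let $e(x)$ be the vector of the functions $\chi_z(x)(x-z)^\mu$, where $0\le\mu\le r+1$ at interior sites and $0\le\mu\le r$ at end sites. Its length is $q=c(a,b,k)>n$.

For a real $q\times q$ matrix $\Theta$, not necessarily symmetric, put

$$f_\Theta(x)=f_0(x)+e(x)^T\Theta\,e(x),\qquad S_z(\Theta)=\min_{I_z}f_\Theta^{(r)}.$$

The curve depends only on the diagonal blocks $\Theta^z$, and $S_z$ depends only on $\Theta^z$. For $\Theta$ in a small closed cube $\mathcal U$ about zero:

- (i) $f_\Theta^{(r)}>0$ on the closure of $[0,1]\setminus\bigcup_zI_z$;
- (ii) $f_\Theta^{(r+2)}>0$ on $I_z$ at interior sites;
- (iii) $f_\Theta^{(r+1)}$ has the strict sign of $f_0^{(r+1)}$ on $I_z$ at end sites.

Hence $f_\Theta\in\mathcal F_K$, and its word has one minus sign for each site with $S_z<0$. After shrinking $\mathcal U$, each $S_z$ is smooth there, by the implicit function theorem at interior sites.

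*Step 2: one site.* Let $\Omega_z=\det(\partial/\partial\Theta^z_{\mu\nu})$ be Cayley's determinant operator. We claim that some smooth $\eta_z$, compactly supported inside the corresponding factor of $\mathcal U$, satisfies

$$\int1\{S_z<0\}\,\Omega_z\eta_z\,d\Theta^z=1. \tag{A.4}$$

Otherwise the integral vanishes for every such function. Adding $t/r!$ to $\Theta^z_{0r}$ adds $t$ to $S_z$. By translation, there is then a $t_0>0$ such that $\int1\{S_z<t\}\Omega_z\eta=0$ for all $|t|\le t_0$ and all smooth $\eta$ supported in a smaller neighbourhood of zero, on which $|S_z|<t_0$. Multiply by $\zeta'(t)$, where $\zeta$ is any smooth function, and integrate over $[-t_0,t_0]$. Integration by parts in $\Theta^z$ gives

$$\Omega_z\{\zeta(S_z)\}=0\quad\text{near zero, for every smooth }\zeta. \tag{A.5}$$

At an end site, $S_z=r!\sum_{\mu+\nu=r}\Theta^z_{\mu\nu}$. Thus $\Omega_z(S_z^{r+1})=\pm(r+1)!\,(r!)^{r+1}$, contradicting (A.5).

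At an interior site, $\partial S_z/\partial\Theta^z_{\mu\nu}$ is constant whenever $\mu+\nu\le r$. For any permutation $\sigma$ of $\{0,\dots,r+1\}$, the numbers $\mu+\sigma(\mu)$ have average $r+1$. Unless they all equal $r+1$, one of them is at most $r$, and that term of the determinant annihilates $S_z$. Only the antidiagonal term remains.

Each antidiagonal entry adds $(r+1)!\,\Theta^z_{\mu\nu}(x-z)$ to $f_\Theta^{(r)}$ on $I_z$. Therefore

$$(\Omega_zS_z)(0)=\pm\{(r+1)!\}^{r+2}\Lambda^{(r+2)}(0),\qquad \Lambda(v)=\min_{|t|\le\tau}\bigl(t^2/2+t^3/3+vt\bigr).$$

Near zero, $\Lambda'(v)$ equals the minimizer $(\sqrt{1-4v}-1)/2$. All of its derivatives of positive order are nonzero at $v=0$. This again contradicts (A.5), and (A.4) follows.

*Step 3: all sites.* Let $\Omega=\det(\partial/\partial\Theta)$ be the operator for the full matrix. Put $\eta=\eta_{\rm off}\prod_z\eta_z$, where $\eta_{\rm off}$ is a smooth probability density in the entries outside the diagonal blocks, if there are any. Choose it so that $\eta$ is supported inside $\mathcal U$.

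A term of $\Omega\eta$ that differentiates one of those entries integrates to zero against any bounded function of the diagonal blocks. The other terms sum to $\eta_{\rm off}\prod_z\Omega_z\eta_z$. Each $\Omega_z\eta_z$ has total integral zero, so by (A.4) it gives weight $1$ to $\{S_z<0\}$ and weight $-1$ to $\{S_z\ge0\}$. Summing over the subsets of sites gives

$$\int\Phi\{w(f_\Theta)\}\,\Omega\eta\,d\Theta=D_{abk}\Phi\ne0. \tag{A.6}$$

*Step 4: polynomial curves.* Keep $\eta$ fixed, and approximate $f_0$ and the entries of $e$ by polynomials in $C^{r+2}[0,1]$. For close enough approximations, (i)–(iii) hold throughout $\mathcal U$. The new curves therefore lie in $\mathcal F_K$, and their shapes are still determined by the signs of the minima over the $I_z$.

These minima converge to $S_z$. The set $\{S_z=0\}$ is null, because it meets each line in the $\Theta^z_{0r}$ direction at most once. By dominated convergence, the integral in (A.6) stays nonzero for a close enough approximation. From now on, $f_0$ and $e$ denote these polynomials.

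*Step 5: equal marginals.* For any $x_1,\dots,x_n$ and $t_1,\dots,t_n$,

$$\sum_lt_lf_\Theta(x_l)=\sum_lt_lf_0(x_l)+\operatorname{tr}(H\Theta),\qquad H=\sum_{l=1}^nt_le(x_l)e(x_l)^T.$$

The matrix $H$ has rank at most $n<q$. Integration by parts gives

$$\int e^{\mathrm i\operatorname{tr}(H\Theta)}\,\Omega\eta\,d\Theta=(-\mathrm i)^q\det(H)\int e^{\mathrm i\operatorname{tr}(H\Theta)}\eta\,d\Theta=0. \tag{A.7}$$

Taking $H=0$ shows that the positive and negative parts of $\Omega\eta$ have equal mass, which is nonzero by (A.6). Normalize them to probability densities, and let $P$ and $Q$ be the resulting laws of $f_\Theta$. By (A.7), their $n$-dimensional marginals agree. By Step 4, $E_P\Phi\ne E_Q\Phi$. Both are carried by the bounded family of polynomials $\{f_\Theta:\Theta\in\mathcal U\}\subset\mathcal F_K$. ∎
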